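\documentclass[preprint,12pt]{elsarticle}
\biboptions{numbers,sort&compress}
\usepackage{amssymb,amsmath,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand\R{\mathbb R}
\newcommand\K{\mathcal K}
\newcommand\T{\mathcal T}
\newcommand\one{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{On generalized snap-back repellers for cross-couplings of different Rulkov neural maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recent theorem of Disca transfers a snap-back repeller of order two from the Rulkov map to the cross-coupling of two identical copies of it, under a closeness assumption and outside an unspecified set of singular parameters. We extend it to neurons that may be far from identical. For one neuron with negative current $\sigma$ we determine the threshold $\alpha_*(\sigma)$ for a snap-back repeller to exist at small values of the slow rate. We prove that the cross-coupling of two neurons with negative currents $\sigma,\rho$ has a generalized snap-back repeller for all sufficiently small slow rates, whatever their ratio, as soon as $\alpha\beta>\alpha_*(\sigma)\alpha_*(\rho)$. The same conclusion holds for all slow rates in $(0,1)$ if the product of the two coupling slopes at the fixed point is at least $10^4$. For identical neurons we show that Disca's theorem has no singular parameters. We also remove its assumptions on order and closeness, for all but countably many values of the slow rate. Finally, we treat networks of identical neurons with constant row sums, and strongly coupled all-to-all networks of different neurons whose currents have one sign.
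\end{abstract}

\begin{keyword}
Rulkov map \sep cross-coupling \sep snap-back repeller \sep transversal homoclinic orbit \sep Shiraiwa--Kurata theorem
\MSC[2020] 37C29 \sep 37D10 \sep 37N25 \sep 39A33
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec_intro}

Conductance-based descriptions of the neuron, which go back to Hodgkin and Huxley \cite{HH}, are hard to analyze, and low-dimensional maps are often used in their place \cite{Ibarz}. One of the best known is the chaotic Rulkov map \cite{Rulkov}
\begin{equation}\label{mapR}
\begin{cases}
x_{n+1}=\alpha f(x_n)+y_n\\
y_{n+1}=y_n-\mu(x_n-\sigma),
\end{cases}
\qquad f(x)=\frac1{1+x^2},
\end{equation}
with nonlinearity $\alpha>0$, slow rate $\mu\in(0,1)$ and external current $\sigma\in\R$. Ge and Cao \cite{GeCao} studied its chaotic behavior by means of Marotto's snap-back repellers (SPR) \cite{Marotto78,Marotto05}.

Disca \cite{Disca} introduced a \emph{cross-coupling} of two such maps, in which the nonlinear term of each neuron is evaluated on the other one. His main result, \cite[Theorem 4]{Disca}, concerns two identical neurons. It gives a generalized snap-back repeller (GSPR) in the sense of Shiraiwa and Kurata \cite{SK} when the single map has an SPR of order two, the returning point is close to the fixed point, and the coupled fixed point is hyperbolic. The parameters must also avoid a singular set, which is not determined. Different neurons appear there only as small perturbations of identical ones, and the extensions to different neurons and to large networks are proposed as future work. We know of no later result on these questions.

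In this work we address both of them. Let $(\alpha,\mu,\sigma)$ and $(\beta,\nu,\rho)$ be the parameters of the two neurons, and for $\sigma<0$ let
\begin{equation}\label{threshold}
\alpha_*(\sigma)=\max\Big\{\frac{2(1+\sigma^2)}{|\sigma|},\ \frac{(1+\sigma^2)^2}{2|\sigma|}\Big\}.
\end{equation}
For small $\mu$, the map \eqref{mapR} has an SPR if $\alpha>\alpha_*(\sigma)$ and has none if $\alpha<\alpha_*(\sigma)$ (Proposition \ref{prop_single}). Our main result, Theorem \ref{theo_main}, gives a GSPR for the cross-coupling in three situations.
\begin{itemize}
\item The currents are negative, $\alpha\beta>\alpha_*(\sigma)\alpha_*(\rho)$, and $\mu,\nu$ are small enough. This covers any two neurons above their thresholds, and it allows one of the two to be far below.
\item $\alpha\beta f'(\sigma)f'(\rho)\ge10^4$, with $\mu,\nu\in(0,1)$ arbitrary.
\item The neurons are identical and have an SPR of any order, the coupled fixed point is hyperbolic, and the snap-back orbit avoids the set $\alpha f'(x)=\mu$. For given $\alpha,\sigma$ the last requirement excludes at most countably many $\mu$. Under the hypotheses of \cite[Theorem 4]{Disca} no parameter has to be excluded.
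\end{itemize}
Theorem \ref{theo_net} contains the corresponding results for networks.

General perturbation theorems for snap-back repellers are given in \cite{Marotto79,LLZ}, and entropy bounds for networks of maps in \cite{BLL}. The particular difficulties here are that the slow directions become neutral as $\mu,\nu\to0$, and that a synchronized homoclinic orbit is not automatically transversal. Several of our tools are classical. We test transversality through the variational equation, as in \cite{HaleLin,Palmer}, and split that equation along a synchronized orbit as in \cite{PC}. The use of orbits that follow a homoclinic tangency more than once goes back to \cite{GS}. The reduction of a crossed map to a one-dimensional one is familiar from duopoly models \cite{BMG}, and our strong coupling results are in the spirit of the anti-integrable limit \cite{AA}. The first expression in \eqref{threshold} is the known crisis curve of the fast subsystem of \eqref{mapR} \cite{Rulkov,Ibarz}.

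Section \ref{sec_model} presents the models. Section \ref{sec_theo} contains the preliminary lemmas, the main theorem and its extension to networks. Examples are given in Section \ref{sec_ex} and open questions in Section \ref{sec_concl}. The explicit estimates needed for arbitrary slow rates are proved in \ref{sec_app}.

\section{Cross-coupling of two or more Rulkov maps}\label{sec_model}

The cross-coupling defined in \cite{Disca} is
\begin{equation}\label{mapC}
\begin{cases}
x_{n+1}=\alpha f(z_n)+y_n\\
y_{n+1}=y_n-\mu(x_n-\sigma)\\
z_{n+1}=\beta f(x_n)+\omega_n\\
\omega_{n+1}=\omega_n-\nu(z_n-\rho),
\end{cases}
\end{equation}
with $\alpha,\beta>0$, $\mu,\nu\in(0,1)$ and $\sigma,\rho\in\R$. Both \eqref{mapR} and \eqref{mapC} are instances of the network
\begin{equation}\label{mapN}
\mathbf x_{n+1}=\Gamma f(\mathbf x_n)+\mathbf y_n,\qquad
\mathbf y_{n+1}=\mathbf y_n-M(\mathbf x_n-\boldsymbol\sigma).
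\end{equation}
Here $\mathbf x_n,\mathbf y_n,\boldsymbol\sigma\in\R^N$, the function $f$ acts on each component, $\Gamma$ is a real matrix, and $M=\diag(\mu_j)$ with $\mu_j\in(0,1)$. The all-to-all network proposed in \cite[Section 5]{Disca} has $\Gamma_{jj}=0$ and $\Gamma_{ji}=\alpha_i$ for $i\ne j$.

The only fixed point of \eqref{mapN} is $p=(\boldsymbol\sigma,\boldsymbol\sigma-\Gamma f(\boldsymbol\sigma))$. Put
\[
A=\Gamma\diag(f'(\sigma_j)),\qquad m(\zeta)=\zeta I+\frac{M}{\zeta-1},\qquad
\Pi(\zeta)=(\zeta-1)\big(m(\zeta)-A\big).
\]
The characteristic polynomial of the Jacobian at $p$ is $\det\Pi(\zeta)$, and $\Pi(1)=M$. Hence $p$ is hyperbolic if and only if $A-m(\zeta)$ is invertible for all $\zeta\neq1$ on the unit circle. For such $\zeta=e^{i\vartheta}$,
\begin{equation}\label{eq_m}
m(\zeta)=\zeta I-\tfrac12M-itM,\qquad t=\tfrac12\cot\tfrac\vartheta2\in\R .
\end{equation}
For \eqref{mapC} we write $m=\diag(m_\mu,m_\nu)$ and
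\[
A=\begin{pmatrix}0&a\\ b&0\end{pmatrix},\qquad a=\alpha f'(\rho),\quad b=\beta f'(\sigma),\quad
\kappa=ab=\frac{4\alpha\beta\sigma\rho}{(1+\sigma^2)^2(1+\rho^2)^2}.
\]

The Jacobian of \eqref{mapR} is $J(\alpha f'(x))$, where
\[
J(s)=\begin{pmatrix}s&1\\-\mu&1\end{pmatrix},\qquad \det J(s)=s+\mu .
\]
The characteristic polynomial of $J(s)$ equals $\mu$ at $1$ and $2+2s+\mu$ at $-1$. So, for real $s$, the number of eigenvalues outside the unit circle is
\begin{equation}\label{eq_index}
1\ \text{ if } s<-1-\tfrac\mu2,\qquad 0\ \text{ if } -1-\tfrac\mu2<s<1-\mu,\qquad 2\ \text{ if } s>1-\mu ,
\end{equation}
and $J(s)$ fails to be hyperbolic exactly at the two boundary values.

We shall also use a normalized form of $f$. For $\sigma\ne0$ let $e=\sigma^2/(1+\sigma^2)$, and define $e'$ in the same way from $\rho$. Then
\begin{equation}\label{eq_g}
f(\sigma x)-f(\sigma)=\sigma f'(\sigma)\,g_e(x),\qquad g_e(x)=\frac{x^2-1}{2(1-e+ex^2)} .
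\end{equation}
The function $g_e$ is even and increasing on $[0,\infty)$, with $g_e(1)=0$ and $g_e'(1)=1$. It is a M\"obius function of $x^2$, so its Schwarzian derivative is $-3/(2x^2)<0$. For $\sigma<0$, definition \eqref{threshold} becomes
\begin{equation}\label{eq_kstar}
\alpha_*(\sigma)f'(\sigma)=\kappa_*(\sigma):=\max\{4(1-e),\,1\}.
\end{equation}

\section{Preservation of chaos under cross-coupling}\label{sec_theo}

\subsection{Snap-back repellers and homoclinic orbits}

Let $F\colon\R^d\to\R^d$ be a $C^1$ map with a fixed point $p$.

\begin{defi}[Marotto \cite{Marotto78,Marotto05}]
A \emph{repelling neighborhood} of $p$ is an open ball centered at $p$, for some norm, on whose closure $F$ expands distances by a uniform factor greater than one. The point $p$ is an \emph{SPR of order $k$} if such a ball contains a point $q\ne p$, the \emph{returning point}, that first reaches $p$ after $k$ iterations and satisfies $\det DF^k(q)\ne0$.
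\end{defi}

On a repelling neighborhood all eigenvalues of $DF$ lie outside the unit circle, and $F$ has an inverse branch $\iota$ that contracts the ball into itself. Continuing $q$ backwards with $\iota$ gives the \emph{snap-back orbit} $(P_n)_{n\in\mathbb Z}$. We index it so that $P_{-k}=q$. Then $P_{-1}\ne p$, $P_n=p$ for $n\ge0$, and $P_n\to p$ as $n\to-\infty$.

\begin{defi}[Shiraiwa--Kurata \cite{SK}]
A hyperbolic fixed point $p$ with unstable dimension $u>0$ is a \emph{GSPR} if there are $q\in W^u_{loc}(p)\setminus\{p\}$, an integer $k\ge1$ and a $u$-dimensional disk $B^u\subset W^u_{loc}(p)$ around $q$ such that $F^k(q)\in W^s_{loc}(p)$, the restriction $F^k|_{B^u}$ is an embedding, and $F^k(B^u)$ is transversal to $W^s_{loc}(p)$ at $F^k(q)$.
\end{defi}

A GSPR with $u=d$ is an SPR.

\begin{theo}[Shiraiwa--Kurata \cite{SK}]\label{theo_SK}
A $C^1$ map that has a GSPR is Li--Yorke chaotic.
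\end{theo}

We use the following standard criterion, see \cite{HaleLin,Palmer}.

\begin{lem}\label{lem_var}
Let $p$ be hyperbolic, and let $(P_n)_{n\in\mathbb Z}$ be a nonconstant orbit that tends to $p$ as $n\to\pm\infty$. If the variational equation $\xi_{n+1}=DF(P_n)\xi_n$ has no nonzero solution in $\ell^2(\mathbb Z)$, then $p$ is a GSPR.
\end{lem}

\begin{proof}
Take $j$ so large that $q=P_{-j}\ne p$, that $P_n\in W^u_{loc}$ for $n\le-j$, and that $P_n\in W^s_{loc}$ for $n\ge j$. Every $\xi\in T_qW^u_{loc}$ has an exponentially decaying backward continuation along the orbit. If $DF^{2j}(q)\xi\in T_{P_j}W^s_{loc}$, then its forward continuation also decays exponentially, and so $\xi=0$. Thus $DF^{2j}(q)$ is injective on $T_qW^u_{loc}$, and the image meets $T_{P_j}W^s_{loc}$ only at $0$. The dimensions are complementary, so a small disk around $q$ has the required properties.
\end{proof}

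We now write the homoclinic orbits of \eqref{mapN} as solutions of a convolution equation. A bounded function $G(\zeta)=\sum_nG_n\zeta^{-n}$ on the unit circle acts on $\ell^2(\mathbb Z)$ by convolution with its \emph{kernel} $(G_n)$. In particular $(\zeta X)_n=X_{n+1}$. All kernels below are real, and $\|G\|_1,\|G\|_2,\|G\|_\infty$ always denote norms of the kernel. By Parseval's identity, $\|G\|_2$ is also the $L^2$ norm of $G$ on the circle.

Assume that all $\sigma_j\ne0$. Let $(X,Y)=(\mathbf x,\mathbf y)-p$ and define, componentwise,
\[
U(X)=\frac{f(\boldsymbol\sigma+X)-f(\boldsymbol\sigma)}{f'(\boldsymbol\sigma)},\qquad r(X)=X-U(X).
\]
Then \eqref{mapN} reads $\zeta X=AU(X)+Y$ and $(\zeta-1)Y=-MX$. The first equation determines $Y$, and the second becomes $\Pi X=-(\zeta-1)A\,r(X)$. If $p$ is hyperbolic, the orbits with $(X,Y)\in\ell^2$ therefore correspond to the solutions $X\in\ell^2$ of
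\begin{equation}\label{eq_conv}
X=\K\,r(X),\qquad \K=(A-m)^{-1}A .
\end{equation}
In the same way, the $\ell^2$ solutions of the variational equation correspond to the null space of $I-\K r'(X)$. We call a solution $X$ \emph{nondegenerate} if this null space is trivial. By Lemma \ref{lem_var}, a nonzero nondegenerate solution gives a GSPR.

The next lemma handles our singular limits. It requires $\K$ to converge only in $L^2$, and not uniformly on the circle, because $r$ is quadratic at the origin.

\begin{lem}\label{lem_cont}
Fix $\boldsymbol\sigma$ with nonzero entries. Let $\K_0$ be a bounded matrix function on the circle, and let $X^0\in\ell^2$ be a nonzero nondegenerate solution of $X=\K_0r(X)$. There is $\varepsilon>0$ such that every network \eqref{mapN} with currents $\boldsymbol\sigma$, hyperbolic fixed point and $\|\K-\K_0\|_2<\varepsilon$ has a GSPR.
\end{lem}

\begin{proof}
We have $r(0)=0$ and $r'(0)=0$, and $r''$ is bounded. Hence $r$ is a $C^1$ map from $\ell^2$ to $\ell^1$. Convolution is a bounded bilinear map $\ell^2\times\ell^1\to\ell^2$, so $(\K,X)\mapsto X-\K r(X)$ is $C^1$ from $\ell^2\times\ell^2$ to $\ell^2$.

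Its derivative in $X$ at $(\K_0,X^0)$ is $I-\K_0r'(X^0)$. The operator $r'(X^0)$ is multiplication by a sequence that tends to zero, so it is compact on $\ell^2$. The derivative is injective by assumption, and hence invertible. For $\K$ near $\K_0$, the implicit function theorem gives a nonzero solution of \eqref{eq_conv} at which the derivative is still invertible.
\end{proof}

\subsection{The threshold for a single neuron}

The following is a form of the minimum principle of Singer \cite{Singer}.

\begin{lem}\label{lem_1d}
Let $x_*\in(0,1)$, and let $h$ be a smooth map of $[x_*,1]$ onto $[-1,1]$ with $h'>0$, negative Schwarzian derivative and $h'(1)>1$. Then $h^{-j}(-1)\to1$ exponentially as $j\to\infty$.
\end{lem}

\begin{proof}
Suppose that $h$ has a fixed point $\bar x\in(x_*,1)$. Then $h'>1$ somewhere in $(x_*,\bar x)$ and $h'=1$ somewhere in $(\bar x,1)$. Since $h'(1)>1$, the function $h'$ has an interior local minimum. There $h''=0$ and $h'''\ge0$, which contradicts the sign of the Schwarzian derivative. So $h(x)<x$ on $[x_*,1)$, and the backward orbit increases to the repelling fixed point $1$.
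\end{proof}

Let $P_n=(x_n,y_n)$ be a snap-back orbit of \eqref{mapR}. By \eqref{eq_index} we have $\alpha f'(\sigma)>1-\mu$, and so $\sigma<0$. Put $X_n=x_n-\sigma$ and $S_n=X_n+\dots+X_0$ for $n\le0$. The slow equation gives $Y_n=\mu S_n$, and hence
\begin{equation}\label{eq_back}
\alpha\big(f(x_n)-f(\sigma)\big)+\mu S_n=X_{n+1},\qquad n<0 .
\end{equation}
Since $P_{-1}\ne p$, we have $X_{-1}\neq0$. Dividing the case $n=-1$ by $X_{-1}$ gives $\alpha(x_{-1}+\sigma)f(x_{-1})f(\sigma)=\mu$. Therefore
\begin{equation}\label{eq_last}
x_{-1}>|\sigma| .
\end{equation}

\begin{prop}\label{prop_single}
If $\sigma<0$ and $\alpha>\alpha_*(\sigma)$, then \eqref{mapR} has an SPR for all sufficiently small $\mu$. Conversely, if $\mu\le\frac14$ and \eqref{mapR} has an SPR, then $\sigma<0$ and
\begin{equation}\label{eq_nec}
\alpha f'(\sigma)>1-\mu,\qquad \frac{\alpha\sigma^2}{1+\sigma^2}+2\mu\alpha>2(1-\mu)|\sigma| .
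\end{equation}
In particular, if $\sigma<0$ and $\alpha<\alpha_*(\sigma)$, there is no SPR for small $\mu$.
\end{prop}

\begin{proof}
Let $a=\alpha f'(\sigma)>\kappa_*(\sigma)$. Since $\re m_\mu\le1<a$, the function $\K=a/(a-m_\mu)$ is bounded uniformly in $\mu$. By dominated convergence it tends in $L^2$ to $\K_0=a/(a-\zeta)$ as $\mu\to0$. The equation $X=\K_0r(X)$ means $\zeta X=aU(X)$. By \eqref{eq_g}, this says that $x_n/\sigma$ is an orbit of $h=1+ag_e$.

We have $h(0)<-1$ because $a>4(1-e)$, and $h'(1)=a>1$. Since $h(-1)=1$, Lemma \ref{lem_1d} gives an orbit through $-1$ that is homoclinic to $1$ and avoids the critical point $0$. Along it, every nonzero solution of the variational equation grows as $n\to+\infty$. Lemma \ref{lem_cont} gives a GSPR, which is an SPR by \eqref{eq_index}.

For the converse, a snap-back orbit satisfies
\[
(\zeta-\lambda_1)(\zeta-\lambda_2)X=(\zeta-1)\,\alpha\big(f(x)-\tfrac12\big),
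\]
where $0<\lambda_1\le\frac12\le\lambda_2<1$ are the roots of $\lambda^2-\lambda+\mu$. The kernels of $1/(\zeta-\lambda_1)$ and $(\zeta-1)/(\zeta-\lambda_2)$ have $\ell^1$ norm at most $2$, and $|f-\frac12|\le\frac12$. So $|X_n|\le2\alpha$. Now \eqref{eq_last} and the case $n=-2$ of \eqref{eq_back} give
\[
2(1-\mu)|\sigma|<(1-\mu)X_{-1}=\alpha\big(f(x_{-2})-f(\sigma)\big)+\mu X_{-2}\le\frac{\alpha\sigma^2}{1+\sigma^2}+2\mu\alpha .\qedhere
\]
\end{proof}

\subsection{Synchronized orbits}

Write $\one=(1,\dots,1)^T$. A \emph{network of identical neurons} is a system \eqref{mapN} with
\begin{equation}\label{eq_id}
M=\mu I,\qquad \boldsymbol\sigma=\sigma\one,\qquad \Gamma=\alpha V,\qquad V\one=\one .
\end{equation}
Every orbit $(x_n,y_n)$ of \eqref{mapR} lifts to the synchronized orbit $(x_n\one,y_n\one)$. We do not try to decide whether the lift of a given snap-back orbit is transversal. We show instead that an orbit which makes the same excursion twice is transversal in either case.

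\begin{lem}\label{lem_double}
Assume \eqref{eq_id}, and let the fixed point of the network be hyperbolic. Suppose that \eqref{mapR} has a snap-back orbit $P_n=(x_n,y_n)$ such that
\begin{equation}\label{eq_N}
c\,\alpha f'(x_n)+\mu\ne0\qquad\text{for all }n\in\mathbb Z,
\end{equation}
whenever $c$ is an eigenvalue of $V$ for which $J(c\alpha f'(\sigma))$ has an eigenvalue outside the unit circle. Then the network has a GSPR.
\end{lem}

\begin{proof}
Let $R$ be the map \eqref{mapR}, $p_0$ its fixed point and $k$ the order of the SPR. For $0\le j\le k$ let $\iota_j$ be the local inverse of $R^j$ with $\iota_j(p_0)=P_{-j}$, and put $\iota_{k+j}=\iota^j\circ\iota_k$ for $j\geq1$. For large $l$ define an orbit $P^l$ of $R$ by
\[
P^l_n=P_n\quad(n\ge-l),\qquad P^l_{-l-j}=\iota_j(P_{-l})\quad(j\ge0).
\]
It is homoclinic to $p_0$. Since $\iota$ is a contraction,
\begin{equation}\label{eq_close}
\sup_{j\ge0}|P^l_{-l-j}-P_{-j}|\to0\qquad\text{as }l\to\infty .
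\end{equation}

Put $V$ in triangular form over $\mathbb C$. The variational equation along the lift of $P^l$ becomes block triangular, with diagonal blocks
\begin{equation}\label{eq_block}
\xi_{n+1}=J\big(c\alpha f'(x^l_n)\big)\xi_n,\qquad \xi_n\in\mathbb C^2,
\end{equation}
where $c$ runs over the eigenvalues of $V$. By Lemma \ref{lem_var} it suffices to show that, for each $c$ and all large $l$, equation \eqref{eq_block} has no nonzero bounded solution. The limit matrix $J_*=J(c\alpha f'(\sigma))$ is hyperbolic.

If $J_*$ has no unstable eigenvalue, a bounded solution vanishes near $-\infty$, and hence everywhere. In the other cases \eqref{eq_N} applies. Its left side is bounded away from zero, since its limit at $-\infty$ equals its value at $n=0$. By \eqref{eq_close}, all matrices in \eqref{eq_block} are then invertible for large $l$. If $J_*$ has two unstable eigenvalues, a bounded solution vanishes for $n\ge0$, and hence everywhere.

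It remains to treat a saddle $J_*$, with eigenlines $E^u$ and $E^s$. In eigencoordinates, consider the disks $D^u=\{|\xi^s|\le|\xi^u|\}$ and $D^s=\{|\xi^u|\le|\xi^s|\}$ of the projective line. Matrices close to $J_*$ contract $D^u$ uniformly into itself, and expand the vectors with direction in $D^u$. Their inverses do the same on $D^s$.

This gives the usual Poincar\'e alternative for the block equation along $P$. Exactly one invariant family of lines $L_n$ stays in $D^u$ for all $n$ near $-\infty$. It consists of the solutions that are bounded at $-\infty$, and $L_n\to E^u$ as $n\to-\infty$. Every other invariant family tends to $E^s$ as $n\to-\infty$. Let $L^l_n$ be the family of solutions along $P^l$ that are bounded at $-\infty$. The contractions are uniform, so \eqref{eq_close} implies
\[
L^l_{-l}\to L_0\qquad\text{as }l\to\infty .
\]

Let $\tilde L_n$ be the invariant family along $P$ with $\tilde L_0=E^s$. It consists of the solutions that are bounded at $+\infty$. Since $P^l$ and $P$ agree from time $-l$ on, \eqref{eq_block} has a nonzero bounded solution only if $L^l_{-l}=\tilde L_{-l}$. There are two cases.
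\begin{itemize}
\item If $L_0\ne E^s$, the families $L$ and $\tilde L$ differ, so $\tilde L_{-l}\to E^s\ne L_0$.
\item If $L_0=E^s$, the two families coincide, so $\tilde L_{-l}\to E^u\ne L_0$.
\end{itemize}
In both cases $L^l_{-l}\ne\tilde L_{-l}$ for all large $l$.
\end{proof}

\begin{lem}\label{lem_count}
Fix $\alpha>0$, $\sigma<0$ and $c\in\mathbb C$. For all but countably many $\mu$, every snap-back orbit of \eqref{mapR} satisfies \eqref{eq_N}.
\end{lem}

\begin{proof}
We may assume $c\ne0$. The indices $n\ge0$ exclude at most one value of $\mu$. Fix $j\ge1$, and consider the equations \eqref{eq_back} for $-j\le n\le-1$ together with $c\alpha f'(x_{-j})+\mu=0$. We regard them as an algebraic system in $x_{-1},\dots,x_{-j}\in\mathbb C\setminus\{\pm i\}$, with $X_0=S_0=0$. By Chevalley's theorem, the set of $\mu\in\mathbb C$ for which it is solvable is constructible, hence finite or cofinite. It is therefore enough to exclude a sequence of solutions with $\mu\to\infty$.

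We claim that, along a subsequence, every $S_n$ converges to a limit whose real part lies in $\{0,|\sigma|,2|\sigma|,\dots\}$. This is true for $n=0$. Suppose it is true for all indices greater than $n$, so that $X_{n+1}$ converges. If $x_n\to\pm i$ along a subsequence, then $\re S_n\to\re\lim S_{n+1}+|\sigma|$. Otherwise $f(x_n)$ is bounded, and \eqref{eq_back} gives $S_n\to0$. This proves the claim.

The last equation of the system forces $|f'(x_{-j})|\to\infty$. So $x_{-j}\to\pm i$ along a subsequence, and $\re\lim S_{-j}\ge|\sigma|$. On the other hand, $f'(x)=-2xf(x)^2$ shows that $f(x_{-j})=O(|\mu|^{1/2})$. Then \eqref{eq_back} gives $S_{-j}\to0$, a contradiction.
\end{proof}

\subsection{The main theorem}

\begin{theo}\label{theo_main}
The cross-coupling \eqref{mapC} has a GSPR, and hence is Li--Yorke chaotic, in each of the following cases.
\begin{enumerate}[label=\textup{(\alph*)}]
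\item $\sigma,\rho<0$, $\ \alpha\beta>\alpha_*(\sigma)\alpha_*(\rho)$ and $\mu,\nu\in(0,\mu_0)$, where $\mu_0>0$ depends only on $\alpha,\beta,\sigma,\rho$.
\item $\alpha\beta f'(\sigma)f'(\rho)\ge10^4$, and $\mu,\nu\in(0,1)$ are arbitrary.
\item $(\alpha,\mu,\sigma)=(\beta,\nu,\rho)$, the map \eqref{mapR} has an SPR, $\alpha f'(\sigma)\ne1+\frac\mu2$, and at least one of the following holds:
\begin{enumerate}[label=\textup{(c\arabic*)}]
\item $\alpha f'(\sigma)<1+\frac\mu2$, or $\alpha f'(x_n)\ne\mu$ along the snap-back orbit;
\item the SPR has order two, and either $\mu\le\frac12$ or the returning point is sufficiently close to the fixed point;
\item $\mu$ lies outside a countable set that depends only on $\alpha$ and $\sigma$.
\end{enumerate}
\end{enumerate}
\end{theo}

\begin{proof}
Steps 1 and 2 prove (a), Steps 3 and 4 prove (b), and Step 5 proves (c). For the system \eqref{mapC},
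\begin{equation}\label{eq_K}
\K=\frac1{\kappa-m_\mu m_\nu}\begin{pmatrix}\kappa&a\,m_\nu\\ b\,m_\mu&\kappa\end{pmatrix}.
\end{equation}
The hypotheses of (a) and (b) do not change when the two neurons are exchanged.

\medskip\noindent\textit{Step 1: a homoclinic orbit of the fast subsystem.}
Assume (a). By \eqref{eq_kstar}, $\kappa>\kappa_*(\sigma)\kappa_*(\rho)\ge1$. Since $A^2=\kappa I$, the function $\K_0=(A-\zeta I)^{-1}A$ is bounded on the circle. The equation $X=\K_0r(X)$ means $\zeta X=AU(X)$. In the variables $\hat x=x/\sigma$ and $\hat z=z/\rho$ it reads
\begin{equation}\label{eq_fast}
\hat x_{n+1}=\phi(\hat z_n),\quad \hat z_{n+1}=\psi(\hat x_n),\qquad
\phi=1+\hat a\,g_{e'},\quad \psi=1+\hat b\,g_e ,
\end{equation}
where $\hat a=a\rho/\sigma>0$, $\hat b=b\sigma/\rho>0$ and $\hat a\hat b=\kappa$.

Write $\psi(0)=1-B$ and $\phi(0)=1-B'$, so that
\[
B=\frac{\hat b}{2(1-e)},\qquad B'=\frac{\hat a}{2(1-e')},\qquad BB'=\frac{\kappa}{4(1-e)(1-e')}>4 .
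\]
After exchanging the neurons if necessary, we have $B'>2$. Then there is a unique $z_*\in(0,1)$ with $\phi(z_*)=-1$.

We claim that $\psi(0)<z_*$. This is clear if $B\ge1$. If $B<1$, we use $\hat aB=\kappa/(2(1-e))>2\kappa_*(\rho)$ to obtain
\[
\phi(1-B)=1-\frac{\hat aB(2-B)}{2\big(1-e'+e'(1-B)^2\big)}<1-\frac{\kappa_*(\rho)(2-B)}{1-e'+e'(1-B)^2}\le-1 .
\]
The last inequality says that $2\big(1-e'+e'(1-B)^2\big)\le\kappa_*(\rho)(2-B)$. Here the left side is convex in $B$ and the right side is affine. The inequality holds at $B=0$ because $\kappa_*(\rho)\ge1$, and at $B=1$ because $\kappa_*(\rho)\ge4(1-e')$. This proves the claim.

Hence $\psi(x_*)=z_*$ for some $x_*\in(0,1)$. The map $h=\phi\circ\psi$ satisfies the assumptions of Lemma \ref{lem_1d} on $[x_*,1]$, with $h'(1)=\kappa$. Put
\[
\hat x_{-2j}=h^{-j}(-1)\quad(j\ge0),\qquad \hat z_{-2j+1}=\psi(\hat x_{-2j})\quad(j\ge1),
\]
and let all other entries be $1$. This is an orbit of \eqref{eq_fast}, and it defines a nonzero solution $X^0\in\ell^2$. No entry $\hat x_n,\hat z_n$ vanishes, so the Jacobian of \eqref{eq_fast} is invertible along the orbit. For $n\geq1$ this Jacobian is constant and its square is $\kappa I$. Every nonzero solution of the variational equation thus grows at $+\infty$, and $X^0$ is nondegenerate.

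\medskip\noindent\textit{Step 2: small slow rates.}
We claim that there is $c_1>0$ such that, for all small $\mu,\nu$ and all $\zeta\ne1$ on the circle,
\begin{equation}\label{eq_unif}
|\kappa-m_\mu m_\nu|\ge c_1\big(1+|m_\mu|+|m_\nu|\big).
\end{equation}
Otherwise the quotient $|\kappa-m_\mu m_\nu|/(1+|m_\mu|+|m_\nu|)$ tends to zero along a sequence of triples $(\mu,\nu,\zeta)$ with $\mu,\nu\to0$. Let $s=(\mu+\nu)|t|$, with $t$ as in \eqref{eq_m}.

If $s\to0$ along a subsequence, then $m_\mu$ and $m_\nu$ are both $\zeta+o(1)$, and the quotient is at least $(\kappa-1)/3+o(1)$. If instead $s$ is bounded away from zero, then $|t|\to\infty$ and $\zeta\to1$. The real parts of $m_\mu,m_\nu$ tend to $1$, and their imaginary parts are $-\mu t+o(1)$ and $-\nu t+o(1)$. So $|\im(m_\mu m_\nu)|=(1+o(1))s$, while $1+|m_\mu|+|m_\nu|\le4+s$. In both cases we have a contradiction.

By \eqref{eq_unif}, the fixed point is hyperbolic and the function \eqref{eq_K} is uniformly bounded. It tends to $\K_0$ at every $\zeta\ne1$ as $(\mu,\nu)\to(0,0)$, so $\|\K-\K_0\|_2\to0$. Lemma \ref{lem_cont} proves (a).

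\medskip\noindent\textit{Step 3: a linear estimate for all slow rates.}
Assume (b), and let $\Lambda=\sqrt\kappa\ge100$. Define
\[
T=\frac{m_\mu m_\nu}{\kappa-m_\mu m_\nu},\quad
H_\mu=\frac{\Lambda m_\mu}{\kappa-m_\mu m_\nu},\quad
H_\nu=\frac{\Lambda m_\nu}{\kappa-m_\mu m_\nu},\quad
\T=\begin{pmatrix}T&H_\nu\\H_\mu&T\end{pmatrix}.
\]
In \ref{sec_app} we show that the fixed point is hyperbolic and that, for a suitable weight $\varpi>0$ and with $\eta=0.0103$,
\begin{equation}\label{eq_ker}
\begin{gathered}
\|T\|_1\le1.001,\qquad \|H_\mu\|_1\le2.001\,\varpi^{-1},\qquad \|H_\nu\|_1\le2.001\,\varpi,\\
\|T\|_\infty\le\eta\min\{\varpi,\varpi^{-1}\},\qquad \|H_\mu\|_\infty\le\eta,\qquad \|H_\nu\|_\infty\le\eta .
\end{gathered}
\end{equation}
Give $\ell^2\times\ell^2$ the norm $\|(u,v)\|^2=\varpi^{-1}\|u\|_2^2+\varpi\|v\|_2^2$. Splitting $\T$ into its diagonal and antidiagonal parts, we get $\|\T\|\le c_0:=3.002$. The inequality $\|G\|_2^2\le\|G\|_1\|G\|_\infty$ gives
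\[
\varpi^{-1}\|T\|_2^2+\varpi\|H_\mu\|_2^2\le c_0\eta,\qquad
\varpi\|T\|_2^2+\varpi^{-1}\|H_\nu\|_2^2\le c_0\eta .
\]
Let $\delta$ be the unit sequence supported at $n=0$. The first bound says that $\|\T(\delta,0)\|\le\sqrt{c_0\eta}$. By Cauchy--Schwarz, the two bounds show that every entry of $\T(s_1,s_2)$ is at most $\sqrt{c_0\eta}\,\|(s_1,s_2)\|$ in modulus.

Let $L=0.172$, so that $c_0L<0.517$. Suppose that $u,v\in\ell^2$ and $\tau\in\R$ satisfy
\begin{equation}\label{eq_lin}
(u,v)=\T(\tau\delta+s_1,\,s_2),\qquad |s_{1,n}|\le L|u_n|,\quad |s_{2,n}|\le L|v_n| .
\end{equation}
Then $\|(u,v)\|\le|\tau|\sqrt{c_0\eta}/(1-c_0L)$, and therefore
\begin{equation}\label{eq_sup}
\max\{\|u\|_\infty,\|v\|_\infty\}\le|\tau|\eta+\frac{c_0L\,|\tau|\eta}{1-c_0L}=\frac{|\tau|\eta}{1-c_0L}\le0.022\,|\tau| .
\end{equation}

\medskip\noindent\textit{Step 4: an orbit with one change of sign.}
Let $\theta=b\sigma/(\rho\Lambda)$. Exchanging the neurons replaces $\theta$ by $1/\theta$, so we may assume $|\theta|\le1$. On $I_0=[-0.05,0.05]$ the positive inverse branch of $g_e$ and its derivative are
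\[
\chi_e(u)=\Big(\frac{1+2(1-e)u}{1-2eu}\Big)^{1/2},\qquad
\chi_e'(u)=\big(1+2(1-e)u\big)^{-1/2}(1-2eu)^{-3/2}.
\]
On $I_0$ we have $1.1^{-3/2}\le\chi_e'\le0.9^{-3/2}$ for every $e\in(0,1)$, and so $|\chi_e'-1|\le L$. The functions
\[
r_1(u)=\chi_e(u)-1-u,\qquad r_2(v)=\theta^{-1}\big(\chi_{e'}(\theta v)-1-\theta v\big)
\]
therefore vanish at $0$ and are $L$-Lipschitz on $I_0$. Extend them continuously by constants outside $I_0$. Since $c_0L<1$, the contraction principle gives for each $\tau$ a unique solution in $\ell^2\times\ell^2$ of
\begin{equation}\label{eq_uv}
(u,v)=\T\big(\tau\delta+r_1(u),\,r_2(v)\big),
\end{equation}
and this solution is continuous in $\tau$.

For $\tau\in[-2.2,-1.8]$, estimate \eqref{eq_sup} shows that all $u_n,v_n$ lie in the interior of $I_0$. Then $-2\chi_e(u_0)\in[-2.12,-1.88]$. By the intermediate value theorem we can choose $\tau$ so that $\tau=-2\chi_e(u_0)$. Put
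\[
x_n=\sigma\chi_e(u_n)\quad(n\ne0),\qquad x_0=-\sigma\chi_e(u_0),\qquad z_n=\rho\chi_{e'}(\theta v_n).
\]
The sequence $X=(x-\sigma,z-\rho)$ is nonzero and belongs to $\ell^2$. By \eqref{eq_g},
\[
U(X)=(\sigma u,\ \rho\theta v),\qquad r(X)=\big(\sigma(\tau\delta+r_1(u)),\ \rho\theta\,r_2(v)\big).
\]
By \eqref{eq_K} and the choice of $\theta$, we have $\K-I=\diag(\sigma,\rho\theta)\,\T\diag(\sigma,\rho\theta)^{-1}$. So \eqref{eq_uv} says that $U(X)=(\K-I)r(X)$, which is \eqref{eq_conv}.

For each $n$, the change of variables $(u_n,v_n)\mapsto(x_n,z_n)$ is a local diffeomorphism. It turns an element of the null space of $I-\K r'(X)$ into an $\ell^2$ solution of
\[
(\dot u,\dot v)=\T\big(\dot\tau\delta+r_1'(u)\dot u,\ r_2'(v)\dot v\big),\qquad \dot\tau=-2\chi_e'(u_0)\dot u_0 .
\]
This has the form \eqref{eq_lin}. By \eqref{eq_sup}, $|\dot\tau|\le2(1+L)\cdot0.022\,|\dot\tau|$. Hence $\dot\tau=0$, and then $\dot u=\dot v=0$ by \eqref{eq_sup} again. So $X$ is nondegenerate, and (b) follows.

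\medskip\noindent\textit{Step 5: identical neurons.}
In case (c), the system \eqref{mapC} has the form \eqref{eq_id}, and $V$ has the eigenvalues $c=\pm1$. We know that $a=\alpha f'(\sigma)>1-\mu$. By \eqref{eq_index}, the matrix $J(-a)$ is stable for $a<1+\frac\mu2$ and is a saddle for $a>1+\frac\mu2$. So the fixed point is hyperbolic. For $c=1$, condition \eqref{eq_N} follows from the definition of an SPR. For $c=-1$ it is needed only when $a>1+\frac\mu2$, and it reads $\alpha f'(x_n)\ne\mu$. Lemma \ref{lem_double} thus settles (c1), and together with Lemma \ref{lem_count} it settles (c3).

In case (c2) we may assume $a>1+\frac\mu2$, and we check that $\alpha f'(x_n)\ne\mu$ for all $n$. For $n\ge0$ this holds because $a>\mu$. For $n=-1$ we have $f'(x_{-1})<0$ by \eqref{eq_last}. For $n\le-2$ the point $P_n$ lies in the repelling neighborhood, so $\alpha f'(x_n)>1-\mu$ by \eqref{eq_index}. This suffices if $\mu\le\frac12$. For general $\mu$, these points lie in the closed ball around the fixed point whose boundary contains the returning point. Since $a>\mu$, we have $\alpha f'>\mu$ on this ball when the returning point is close enough.
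\end{proof}

\begin{rem}
Case (c2) contains \cite[Theorem 4]{Disca} and shows that no singular parameters need to be removed from it. The assumption $\alpha f'(\sigma)\ne1+\frac\mu2$ is the same as in that theorem. It cannot be dropped, because otherwise the only fixed point has the eigenvalue $-1$.
\end{rem}

Case (a) and Proposition \ref{prop_single} give the preservation property for different neurons.

\begin{cor}\label{cor_pres}
Suppose that the Rulkov maps with parameters $(\alpha,\sigma)$ and $(\beta,\rho)$ each have an SPR for some sequence of slow rates tending to zero. Then $\sigma,\rho<0$. Unless $\alpha=\alpha_*(\sigma)$ and $\beta=\alpha_*(\rho)$ both hold, their cross-coupling has a GSPR for all sufficiently small $\mu$ and $\nu$.
\end{cor}

\begin{proof}
By Proposition \ref{prop_single}, the currents are negative, $\alpha\ge\alpha_*(\sigma)$ and $\beta\ge\alpha_*(\rho)$. One of these inequalities is strict, so Theorem \ref{theo_main}(a) applies.
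\end{proof}

\subsection{Networks}

\begin{theo}\label{theo_net}
Let $N\ge2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Fix $\alpha>0$, $\sigma<0$ and a real matrix $V$ with $V\one=\one$. For all but countably many $\mu\in(0,1)$, if \eqref{mapR} has an SPR of any order, then the network \eqref{eq_id} has a GSPR.
\item Fix $\hat\alpha_j>0$, $\mu_j\in(0,1)$ and nonzero currents $\sigma_j$ that all have the same sign. The all-to-all network with $\alpha_j=s\hat\alpha_j$ has a GSPR for all sufficiently large $s$.
\end{enumerate}
\end{theo}

\begin{proof}
(i) Let $c$ be an eigenvalue of $V$. The matrix $J(c\alpha f'(\sigma))$ has an eigenvalue $\zeta$ on the circle only if $\mu=(\zeta-1)(c\alpha f'(\sigma)-\zeta)$. The imaginary part of the right side is a nonzero trigonometric polynomial, so this happens for finitely many $\mu$. Now apply Lemmas \ref{lem_count} and \ref{lem_double}.

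(ii) Here $A=s\hat A$, where $\hat A=(\one\one^T-I)D$ and the matrix $D=\diag(\hat\alpha_jf'(\sigma_j))$ is definite. With $\Theta=|D|M^{-1}$, the matrix $M^{-1}\hat A$ is similar to $\pm\Theta^{1/2}(\one\one^T-I)\Theta^{1/2}$, which is symmetric and invertible. So $\hat A^{-1}M$ is diagonalizable with real eigenvalues, and $(I+i\lambda\hat A^{-1}M)^{-1}$ is bounded uniformly in $\lambda\in\R$. By \eqref{eq_m},
\[
I-A^{-1}m=I+i(t/s)\hat A^{-1}M+O(1/s)
\]
uniformly on the circle. For large $s$ the fixed point is therefore hyperbolic, and $\K=(I-A^{-1}m)^{-1}$ is uniformly bounded. It tends to $I$ at every $\zeta\ne1$, and hence in $L^2$.

The limit equation $X=r(X)$ says that $U(X)=0$. Since $f$ is even, we get a nonzero solution $X^0$ by placing the first neuron at $-\sigma_1$ at time $0$ and leaving every other entry at its fixed value. The operator $I-r'(X^0)=U'(X^0)$ is diagonal with entries $\pm1$, so Lemma \ref{lem_cont} applies.
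\end{proof}

\section{Examples}\label{sec_ex}

For $\sigma=\rho=-1$ we have $\alpha_*=4$, and the condition of Theorem \ref{theo_main}(a) is $\alpha\beta>16$. It holds for $\alpha=4.1$ and $\beta=4.9$, where both neurons have an SPR at small slow rates. It also holds for $\alpha=1$ and $\beta=17$, where the first neuron alone has an attracting fixed point.

Both expressions in \eqref{threshold} are convex in $|\sigma|$. Checking the endpoints gives $\alpha_*<15$ on $[-2,-0.14]$. So Theorem \ref{theo_main}(a) applies to all $\alpha,\beta\ge15$ and to any two currents in this interval. On the other hand, for $\alpha=15$, $\mu=0.001$ and $\sigma=-0.1$, the left side of the second inequality in \eqref{eq_nec} is less than $0.179$ and the right side is $0.1998$. The single map has no SPR there, so the range $\sigma\in[-2,-0.1]$ quoted in \cite[Remark 3]{Disca} has to be shortened at its right end.

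For $\sigma=\rho=1$, neither neuron has an SPR for any value of the other parameters. By Theorem \ref{theo_main}(b), their cross-coupling nevertheless has a GSPR for all $\mu,\nu\in(0,1)$ when $\alpha\beta\ge4\cdot10^4$.

\section{Conclusions}\label{sec_concl}

The transfer of snap-back chaos to the cross-coupling does not depend on the symmetry between the neurons. For negative currents and small slow rates it follows from one inequality on the product $\alpha\beta$, which for identical neurons is the exact threshold of the single map. For arbitrary slow rates it follows from a lower bound on the product of the coupling slopes. For identical neurons, a tangency along the synchronized orbit is removed by repeating the excursion, provided the Jacobian stays invertible along it.

Several questions remain. The conditions in Theorem \ref{theo_main}(a) and (b) are sufficient, and we do not claim that they are necessary. Our proof gives no explicit value of $\mu_0$, and the constant $10^4$ has not been optimized. In particular, the parameters $\alpha=1.1$, $\beta=4$, $\sigma=\rho=0.5$ of the simulations in \cite{Disca} are not covered, and we prove nothing about attractors. We also do not know whether the countable set in (c3) can be taken to be empty.

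\appendix
\section{Kernel estimates in the proof of Theorem \ref{theo_main}}\label{sec_app}

We prove the hyperbolicity of the fixed point and the bounds \eqref{eq_ker}, for $\kappa=\Lambda^2\ge10^4$ and $\mu,\nu\in(0,1)$.

\medskip\noindent\textit{Factorization.}
Let $w=\zeta-1$ and
\[
\Delta=w^2(\kappa-m_\mu m_\nu)=\kappa w^2-(w^2+w+\mu)(w^2+w+\nu)=-\det\Pi .
\]
At $w=0$ we have $\Delta<0$. At $w=\pm1.1/\Lambda$ we have $\Delta\ge1.21-1.012^2>0$. So $\Delta$ has roots $w=-\varepsilon_s$ and $w=\varepsilon_u$ with $0<\varepsilon_s,\varepsilon_u<0.011$. Put
\[
E=\varepsilon_s+\varepsilon_u<0.022,\qquad d=\varepsilon_u-\varepsilon_s,\qquad q=\varepsilon_s\varepsilon_u .
\]
Then $\Delta=\Phi\Sigma$, with $\Sigma=w^2-dw-q$ and $\Phi=\Phi_0-(2+d)w-w^2$. Comparing coefficients gives
\[
\Phi_0=\kappa-1-\mu-\nu-(2+d)d-q,\qquad \Phi_0d=\mu+\nu+(2+d)q,\qquad \Phi_0q=\mu\nu .
\]
The first identity gives $\Phi_0\ge\kappa-4$, so $\kappa/\Phi_0\le1.0005$. The second then gives $d\ge(\mu+\nu)/\Phi_0>0$. Returning to the first, we get $\Phi_0+1+d\le\kappa$.

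In terms of $\zeta$, we have $\Phi=(\Phi_0+1+d)-d\zeta-\zeta^2$. This has no zeros in the closed unit disk. The zeros of $\Sigma$ are $\zeta=1-\varepsilon_s$ and $\zeta=1+\varepsilon_u$, so the fixed point is hyperbolic. By the geometric series, the kernel of $1/\Phi$ is nonnegative, has sum $1/\Phi_0$, and is at least $1/\kappa$ at $n=0$. Hence
\begin{equation}\label{app_Phi}
\|1/\Phi\|_1=1/\Phi_0,\qquad \|\kappa/\Phi-1\|_1=\kappa/\Phi_0-1 .
\end{equation}

\medskip\noindent\textit{The weight.}
Let $\gamma_\mu=1+\mu/E$, $\gamma_\nu=1+\nu/E$ and $\varpi=(\gamma_\nu/\gamma_\mu)^{1/2}$. We have
\[
E^2=d^2+4q\ge\frac{(\mu+\nu)^2}{\Phi_0^2}+\frac{4\mu\nu}{\Phi_0}.
\]
So the number $c=(\mu+\nu)/(\Phi_0E)$ is at most $1$, and $\mu\nu/E^2\le\Phi_0(1-c^2)/4$. It follows that
\[
\gamma_\mu\gamma_\nu\le1+\Phi_0\Big(c+\frac{1-c^2}4\Big)\le1+\Phi_0\le\kappa .
\]
Equivalently,
\begin{equation}\label{app_gamma}
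\gamma_\mu\le\Lambda\varpi^{-1},\qquad \gamma_\nu\le\Lambda\varpi .
\end{equation}

\medskip\noindent\textit{The slow kernels.}
The kernel of $Q_s=1/(w+\varepsilon_s)$ is $(1-\varepsilon_s)^{n-1}$ for $n\ge1$ and zero otherwise. The kernel of $Q_u=1/(w-\varepsilon_u)$ is $-(1+\varepsilon_u)^{n-1}$ for $n\le0$ and zero otherwise. Their $\ell^1$ norms are $1/\varepsilon_s$ and $1/\varepsilon_u$. Partial fractions give
\[
\frac1\Sigma=\frac{Q_u-Q_s}E,\qquad
\frac w\Sigma=\frac{\varepsilon_uQ_u+\varepsilon_sQ_s}E,\qquad
\frac{w^2}\Sigma=1+\Xi,\quad \Xi=\frac{\varepsilon_u^2Q_u-\varepsilon_s^2Q_s}E .
\]
The kernels of $1/\Sigma$ and $\Xi$ are negative everywhere, and the kernel of $w/\Sigma$ is negative for $n\le0$. Moreover,
\[
\|1/\Sigma\|_\infty\le\frac1E,\quad \|w/\Sigma\|_\infty\le1,\quad \|w/\Sigma\|_1=\frac2E,\quad
\|\Xi\|_\infty\le E,\quad \|\Xi\|_1=1 .
\]

\medskip\noindent\textit{The bounds for $H_\mu$ and $H_\nu$.}
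Since $wm_\mu=\zeta w+\mu$,
\[
H_\mu=\frac\Lambda\Phi\Big[\zeta+\zeta\Xi+\mu\frac w\Sigma\Big].
\]
The bracket has $\ell^1$ norm at most $2\gamma_\mu$. By \eqref{app_Phi} and \eqref{app_gamma},
\[
\|H_\mu\|_1\le2(\kappa/\Phi_0)\,\varpi^{-1}\le2.001\,\varpi^{-1}.
\]
The kernel of $\zeta$ equals $1$ at $n=-1$ and vanishes elsewhere. The rest of the bracket has a kernel that is negative at $n=-1$ and is bounded in modulus by $E+\mu$. So the kernel of the bracket is bounded in modulus by $1+E$, and
\[
\|H_\mu\|_\infty\le\frac{(1+E)\Lambda}{\Phi_0}\le\frac{1.022\cdot1.0005}{100}\le\eta .
\]
The bounds for $H_\nu$ follow in the same way.

\medskip\noindent\textit{The bounds for $T$.}
From $T=-1+\kappa w^2/\Delta=(\kappa/\Phi-1)+\kappa\Xi/\Phi$ and \eqref{app_Phi} we get $\|T\|_1\le2\kappa/\Phi_0-1\le1.001$. We also have
\[
T=\frac1\Phi\Big[\zeta^2+\zeta^2\Xi+(\mu+\nu)\zeta\frac w\Sigma+\frac{\mu\nu}\Sigma\Big].
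\]
The kernel of $\zeta^2$ equals $1$ at $n=-2$ and vanishes elsewhere. The rest of the bracket has a kernel that is negative at $n=-2$ and is bounded in modulus by
\[
E+\mu+\nu+\frac{\mu\nu}E\le(1+E)\min\{\gamma_\mu,\gamma_\nu\}.
\]
The right side is at least $1$, so it bounds the kernel of the whole bracket. By \eqref{app_Phi} and \eqref{app_gamma},
\[
\|T\|_\infty\le\frac{(1+E)\Lambda}{\Phi_0}\min\{\varpi,\varpi^{-1}\}\le\eta\min\{\varpi,\varpi^{-1}\}.
\]
This completes the proof of \eqref{eq_ker}.

\end{document}
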